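\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{lemBone}{Lemma B.1}
\newtheorem*{lemBtwo}{Lemma B.2}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\wh}{\widehat}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
\Large\bf The Optimal Delay for Detecting Stationary Errors in Polynomial Regression Models with Trend Breaks
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1cm

\noindent{\bf Abstract:} A polynomial regression is monitored up to time $T$. At an unknown time its errors turn from a random walk into a mean reverting process with autoregressive root $1-\theta$. For $\theta\to0$ and $T\theta\to\infty$ we determine the smallest possible detection delay, including the constant. It is $4\log(T\theta)/(\theta J)$, where $J$ is the standardized Fisher information of the innovations. We also determine it when the trend may break an unbounded number of times. Breaks cost nothing if $J\le2$, whereas for $J>2$ frequent breaks replace $J$ by $2\sqrt{J-1}$. One stopping time attains the optimum in all cases. It does not know $\theta$, the number of breaks, the serial correlation or the innovation density, and its false alarm probability tends to zero uniformly over the broken trends.

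\section{INTRODUCTION}

\noindent Shocks to a trending series are permanent if its errors form a random walk and transitory if they are stationary. The distinction matters for output and prices in economics, for spreads in finance and for wear in engineering. When the data arrive one at a time, one would like to learn quickly that a random walk has come to an end.

Steland (2008) posed this problem for the errors of a polynomial regression. Extending Steland (2007), he applied a variance ratio control chart to sequentially updated residuals and derived its limit law. His simulations show little power against late changes. There is a structural reason: a statistic which depends continuously on the rescaled path of the whole series moves by $o_P(1)$ during $o(T)$ observations. Two questions remain. How soon can the change be detected by any method? And what does it cost to insist that a signal indicates stationary errors, and not merely a misspecified trend?

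This article answers both. Let $1-\theta$ be the autoregressive root after the change, let $J\ge1$ be the Fisher information for location of the standardized innovations, and let the trend have up to $B$ breaks before the change. Put $\bar B=1+\min(B,T\theta)$. We prove that the minimax delay is asymptotically
\begin{equation}\label{D}
 D_T=\frac4\theta\max\Bigl\{\frac{\log(T\theta)}{J},\ \frac{\log\bar B}{J^*}\Bigr\},
 \qquad
 J^*=\begin{cases}J,&J\le2,\\ 2\sqrt{J-1},&J>2.\end{cases}
\end{equation}
The lower bound holds for procedures which know $\theta$, $B$ and the law of the noise. The upper bound is attained by a procedure which knows none of them. The same procedure detects every fixed stationary alternative with a delay that exceeds $\log T$ by a factor growing as slowly as we please.

The threshold $J=2$, the value of the Laplace law, arises as follows. The information rate $\theta J/4$ splits into a part $\theta\sqrt{J-1}/2$, which trend breaks cannot affect, and a remainder carried by the low-frequency spectrum of the innovation scores. A trend can only add power to that spectrum. Mean reversion removes power if $J<2$ and adds power if $J>2$. Only in the second case can a trend imitate it.

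Let us relate this to earlier work. Chen et al.\ (2010) studied further ratio charts for changes in persistence. Horv\'ath and Trapani (2023) monitor random coefficient autoregressions across stationary and nonstationary regimes and remark on the absence of optimality results. The closest result known to us is due to Dou et al.\ (2026). For an AR(1) series with independent sub-Gaussian noise and no trend, they detect a drop of the coefficient by $\theta$ with expected delay $O(\theta^{-2}\log\gamma)$ at average run length $\gamma$. Their criterion differs from ours; in (\ref{D}) the dependence on the size of the change is $\theta^{-1}$. Exact constants for a fixed change with a known innovation density are the subject of Lorden (1971), Lai (1998), and Pergamenchtchikov and Tartakovsky (2018). Our lower bounds rest on the change of measure used there.

For fixed samples, Elliott et al.\ (1996) found the Gaussian power envelope of unit root tests. Jansson (2008) and Zhou et al.\ (2019) treated unknown densities, and from them we take the idea of following innovations and scores jointly. Unit root tests with a trend break go back to Perron (1989) and Zivot and Andrews (1992), and Otto (2020) removes slowly varying trends by blocking. We also borrow low-frequency transforms from M\"uller and Watson (2008) and scale-dependent thresholds from D\"umbgen and Spokoiny (2001). To our knowledge, formula (\ref{D}), its adaptive attainment even for $B=0$, and the transition at $J=2$ are new.

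Section~2 gives the model and the procedure. Section~3 treats false alarms, and Section~4 contains the matching bounds for the delay. Section~5 evaluates the constants and states the limitations. All proofs are in two appendices.

\section{MODEL, ASSUMPTIONS, AND THE PROCEDURE}

\subsection{Model and Assumptions}

\noindent We observe $Y_t=m_t+\epsilon_t$, $t=0,\dots,T$, where $m$ is deterministic and $\epsilon_0=0$. Write $y_t=Y_t-Y_{t-1}$ and $d_t=m_t-m_{t-1}$. Under the null hypothesis, with law $P_m$, we have $\epsilon_t=\epsilon_{t-1}+u_t$ for all $t$. Under the alternative $P_{m,q}$ this holds for $t\le q$, and
\begin{equation}\label{alt}
 \epsilon_t-\epsilon_q=(1-\theta)(\epsilon_{t-1}-\epsilon_q)+u_t,\qquad t>q.
\end{equation}
As in the simulations of Steland (2008), the errors fluctuate around the level they have reached, so no jump reveals the change. With $L$ the lag operator, we assume:
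\begin{itemize}
\item[(E1)] $u_t=\psi(L)e_t$, where $\psi$ is analytic and has no zeros in a disc $|z|<r$ with $r>1$, and $\psi(0)>0$.
\item[(E2)] The $e_t$ are i.i.d.\ with mean $0$, variance $1$ and finite fourth moment. Their density $f$ is positive and locally absolutely continuous, and $\phi=-f'/f$ satisfies $|\phi(x)|\le C(1+|x|)$.
\end{itemize}
Condition (E1) includes causal invertible ARMA models of unknown order. No symmetry of $f$ is needed. Put
\[
 J=E\phi(e_1)^2,\qquad s_f=\sqrt{J-1}.
\]
Since $E\phi(e_1)=0$ and $Ee_1\phi(e_1)=1$, the variable $\phi(e_1)-e_1$ is orthogonal to $1$ and $e_1$ and has variance $s_f^2$.

Fix integers $h=h_T\to\infty$ with $h\le\frac12\log T$, and assume that $\theta=\theta_T$ satisfies
\begin{equation}\label{range}
 h^6\le1/\theta\le T\exp(-h).
\end{equation}
As $h$ may grow arbitrarily slowly, this covers every sequence with $\theta\to0$ and $T\theta\to\infty$, the moderate deviations from a unit root of Phillips and Magdalinos (2007).

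Monitoring starts at $T_0=\lfloor\kappa T\rfloor$, $\kappa\in(0,1)$. Fix $p\ge1$. A trend belongs to $\M_T(B)$ if there are at most $B$ integers $T_0\le\tau_1<\tau_2<\cdots$, the {\em breaks}, at least $h^5$ apart, such that $m$ is a polynomial of degree at most $p$ on each of the closed intervals into which they divide $[0,T]$. The coefficients are unrestricted, and $B=B_T$ is arbitrary. The class $\M_T(0)$ is the polynomial regression model.

\subsection{Calibration}

\noindent Put $k=\lfloor\log\log h\rfloor$; throughout, $T$ is large. Regress $y_1,\dots,y_{T_0}$ on the polynomials of degree less than $p$, with residuals $\wh u_t$. Let $\wh A(L)$ be their Yule--Walker prediction error filter of order $h$, divided by the estimated standard deviation of the prediction error, and let $\wh e_t=\wh A(L)\wh u_t$. Let $\wh v$ be the average of $h^{-4}(\sum\wh u_t)^2$ over consecutive groups of $h^4$ observations.

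Fix nonzero, compactly supported $C^2$ functions $g_1,g_2,\dots$ with $|g_j|,|g_j'|,|g_j''|\le1$ whose scalar multiples are dense in $C_0(\mathbb R)$. Let $\wh\beta_j$ and $\wh\gamma_j$ be the sample means of $\wh e_tg_j(\wh e_t)$ and $g_j'(\wh e_t)$, and $\wh\sigma_j^2$ the sample variance of $g_j(\wh e_t)-\wh\beta_j\wh e_t$. Among the $j\le k$ with $\wh\sigma_j\ge1/k$ choose one maximizing $|\wh\gamma_j-\wh\beta_j|/\wh\sigma_j$; if there is none, never signal. Drop the index, change the sign of $g$ if necessary, and set
\[
 \wh g(x)=\{g(x)-\wh\beta x\}/\wh\sigma,\qquad \wh s=(\wh\gamma-\wh\beta)/\wh\sigma\ge0 .
\]

\subsection{Block Scores}

\noindent The {\em scales} are the numbers $N=h^4\lceil h^2(1+1/k)^j\rceil$, $j\ge0$, not exceeding $T\exp(-h)$. They are trial values of $1/\theta$. For each scale put
\[
 H=\log(T/N)\ge h,\qquad n=kN,\qquad n'=n+2h^5,
\]
and cut $(T_0,T]$ into consecutive {\em blocks} of length $n'$. The middle $n$ points of a block are its {\em core}. Within each block regress $y$ on the polynomials of degree less than $p$, with residual vector $\wh y$, and put $x_t=\wh A(L)\wh y_t$ on the core.

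Blocks with a conspicuous trend are weighted down. Let $Q$ be the orthogonal projection which averages over the $\nu=n'/h^4$ consecutive groups of $h^4$ points of the block, and let
\[
 w=\chi\bigl(\{\|Q\wh y\|-\sqrt{\nu\wh v}\}/h\bigr),\qquad \chi(z)=\min\{1,\max(2-z,0)\}.
\]

Let $\Omega$ be the set of multiples of $2\pi/k$ in $[k^{-1/8},k^{1/8}]$. Let $V_0$ be the matrix with the orthonormal columns $\sqrt{2/n}\cos(\omega t/N)$ and $\sqrt{2/n}\sin(\omega t/N)$, $1\le t\le n$, $\omega\in\Omega$. With $\Pi$ the projection on the polynomials of degree less than $p$, put
\[
 V=(I-\Pi)V_0\{V_0'(I-\Pi)V_0\}^{-1/2}.
\]
For a vector $z$ on the core, $\F z\in\mathbb C^\Omega$ has the entries $(z_\omega^{\cos}-\ii z_\omega^{\sin})/\sqrt2$, where $z_\omega^{\cos},z_\omega^{\sin}$ are the coordinates of $V'z$. Using $V_0$ instead gives $(\F_0z)_\omega=n^{-1/2}\sum_t\exp(-\ii\omega t/N)z_t$. If $p=1$, then $\F=\F_0$. Define
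\[
 S=\frac{\F x+\wh s\,\F\wh g(x)}{\sqrt{1+\wh s^2}},\qquad
 U=\frac{\F\wh g(x)-\wh s\,\F x}{\sqrt{1+\wh s^2}} .
\]
This rotation is chosen so that a trend shifts $S$ but not $U$. For $s\ge0$ let
\begin{align*}
 F_s(S)&=\sum_{\omega\in\Omega}\Bigl\{\log\frac{1+\omega^2}{s^2+\omega^2}+\frac{s^2-1}{s^2+\omega^2}|S_\omega|^2\Bigr\},\\
 G_s(S,U)&=\sum_{\omega\in\Omega}\Bigl\{\log\Bigl(1+\frac{s^2}{\omega^2}\Bigr)+\frac{1+\omega^2}{s^2+\omega^2}|S_\omega|^2-\frac{|(1+\ii\omega)S_\omega-sU_\omega|^2}{\omega^2}\Bigr\}.
\end{align*}
In the Gaussian limit, these are the log-likelihood ratios of $S$ and of $U$ given $S$. A function $F$ is truncated by
\[
 [F](z)=\max\bigl\{-k^2,\min(F(z),k^2-\|z\|)\bigr\}.
\]
The three scores of a block are
\[
 a=w\,[F_{\wh s}](S),\qquad b=[F_0](\F x),\qquad c=w\,[G_{\wh s}](S,U).
\]

\subsection{Monitoring Procedure}

\noindent For $1\le\ell\le\min(i,H)$, the {\em window} $(i,\ell)$ consists of the blocks $i-\ell+1,\dots,i$ of a given scale. Let $a_{i,\ell},b_{i,\ell},c_{i,\ell}$ be the sums of its scores, and let
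\[
 r_{i,\ell}=\#\{j:\ \ell\le j\le i,\ a_{j,\ell}\ge a_{i,\ell}-3H/k\}.
\]
Up to a tolerance, this is the rank of $a_{i,\ell}$ among its predecessors. Let $R_T'$ and $R_T''$ be the first times at which a window of some scale is completed with
\[
 b_{i,\ell}\ge H+3H/k\qquad\text{and}\qquad c_{i,\ell}\ge\log r_{i,\ell}+3H/k,
\]
respectively, with the value $\infty$ if there is none. The procedure is $R_T=\min(R_T',R_T'')$.

Thus $R_T''$ uses the score $a$, which a trend can distort, only through its rank. If the trend has often produced large values of $a$, the control limit for $c$ rises. In this way the procedure adapts to $B$ without locating any break.

\section{ASYMPTOTIC RESULTS FOR RANDOM WALK ERRORS}

\noindent From now on (E1) and (E2) are assumed. We begin with the Gaussian limit problem. A complex vector is {\em standard normal} if all its real and imaginary parts are independent $N(0,1/2)$.

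\begin{lemma}\label{gauss}
Let $(S^\circ,U^\circ)$ be standard normal in $\mathbb C^\Omega\times\mathbb C^\Omega$.
\begin{itemize}
\item[(i)] For every $z\in\mathbb C^\Omega$,
\[
 E\exp G_s(z,U^\circ)=1,\qquad E\exp F_s(S^\circ+z)=\exp\sum_\omega\frac{s^2-1}{1+\omega^2}|z_\omega|^2 .
\]
\item[(ii)] Let $S^1_\omega=(\ii\omega S^\circ_\omega+sU^\circ_\omega)/(1+\ii\omega)$. As $k\to\infty$, uniformly for bounded $s$,
\[
 EF_s(S^1)=k(s-1)^2/4+o(k),\qquad EG_s(S^1,U^\circ)=ks/2+o(k).
\]
\end{itemize}
\end{lemma}

For $s=s_f$ the two leading terms in (ii) add up to $kJ/4$. By (i), the exponential moment of $F_s$ is at most one under all shifts exactly when $s\le1$, that is, when $J\le2$.

The next lemma transfers these facts to the data. It holds simultaneously for all windows, even those whose length barely exceeds $\log T$, although only four moments are assumed.

\begin{lemma}\label{couple}
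There are events $\mathcal E_T$, determined by $\wh u_1,\dots,\wh u_{T_0}$, with $P(\mathcal E_T)\to1$, on which $\wh s\to s_f$ uniformly. Under $P_m$, $m\in\M_T(\infty)$, one can define on $\mathcal E_T$, after enlarging the probability space, scores
\[
 a_i^*=w_i^*[F_{\wh s}](S_i^\circ+z_i),\quad c_i^*=w_i^*[G_{\wh s}](S_i^\circ+z_i,U_i^\circ),\quad b_i^*=[F_0](\tilde S_i^\circ+\tilde z_i)
\]
with the following properties.
\begin{itemize}
\item[(i)] For each scale, given $\{e_t:t\le T_0\}$, the quantities $w_i^*\in[0,1]$, $z_i$ and $\tilde z_i$ are constants, the $(S_i^\circ,U_i^\circ)$ are i.i.d.\ standard normal, and so are the $\tilde S_i^\circ$. If block $i$ contains no break, then $z_i=0$.
\item[(ii)] With probability tending to one uniformly in $m$, all sums $a_{i,\ell},b_{i,\ell},c_{i,\ell}$ at all scales are within $H/k$ of their starred versions.
\end{itemize}
The assertions about $b$ hold uniformly over all trends which are polynomials of degree at most $p$ on $[0,T_0]$ and arbitrary afterwards.
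\end{lemma}

\begin{theorem}\label{level}
We have $\sup_{m\in\M_T(\infty)}P_m(R_T\le T)\to0$. For $R_T'$ this remains true if the trend after $T_0$ is arbitrary.
\end{theorem}

The second assertion reflects the principle of Anderson (1955) that a shift makes a Gaussian vector less likely to be small.

\section{ASYMPTOTIC RESULTS FOR THE CHANGE-POINT MODEL}

\noindent Let $\mathcal A_T(B)$ be the set of pairs $(m,q)$ such that $T_0\le q\le T-2D_T$, $m\in\M_T(B)$, and $m$ has no break after $q$. From $q$ on, the series therefore follows a polynomial regression with mean reverting errors. A break at $q$ itself is allowed. Note that $D_T=o(T)$. The following two theorems form the main result.

\begin{theorem}\label{upper}
Assume (\ref{range}). For every sequence $B=B_T$ and every $\varepsilon\in(0,1)$,
\[
 \inf_{(m,q)\in\mathcal A_T(B)}P_{m,q}\bigl(q<R_T\le q+(1+\varepsilon)D_T\bigr)\to1 .
\]
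\end{theorem}

\begin{theorem}\label{lower}
Assume (\ref{range}) and let $\alpha\in[0,1)$. Let $\tilde R_T$ be any stopping times, possibly depending on $f,\psi,\theta$ and $B$, with $\sup_{m\in\M_T(B)}P_m(\tilde R_T\le T)\le\alpha+o(1)$. For every $\varepsilon\in(0,1)$,
\[
 \liminf_{T\to\infty}\ \sup_{(m,q)\in\mathcal A_T(B)}P_{m,q}\bigl(\tilde R_T>q+(1-\varepsilon)D_T\bigr)\ge1-\alpha .
\]
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] When the first term in (\ref{D}) is the larger one, the proof gives the lower bound for the known trend $m=0$ and for all but a vanishing fraction of the change-points. To first order, nothing is then lost by not knowing the trend or the noise.
\item[(ii)] The second term is a worst case over the trend before the change, in the spirit of Lorden (1971). For $B=(T\theta)^\beta$, $0\le\beta\le1$, it dominates if and only if $J>2$ and $\beta>2\sqrt{J-1}/J$.
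\item[(iii)] For Gaussian innovations the proof shows that $R_T'$ alone attains $D_T$. Protection against false alarms under completely arbitrary trends is then free.
\end{itemize}
\end{remark}

The last result needs no autoregressive structure after the change.

\begin{theorem}\label{fixed}
Replace (\ref{alt}) by $\epsilon_t=\epsilon_q+Z_t$, $t>q$, where $EZ_t^2$ is bounded uniformly in $t$, $q$ and $T$. Then
\[
 P(q<R_T\le q+3h^6\log T)\to1,
\]
uniformly over $T_0\le q\le T-3h^6\log T$ and over the $m\in\M_T(\infty)$ without a break after $q$.
\end{theorem}

\section{NUMERICAL ILLUSTRATION}

\noindent Table~1 evaluates (\ref{D}) for some densities which satisfy (E2) after standardization. The asymmetric Laplace law with ratio $r$ of its two rates has $J=r+1/r$.

\begin{center}
{\bf Table 1.} The optimal delay in units of $\theta^{-1}\log(T\theta)$\\[1ex]
\begin{tabular}{lccc}\hline
innovations & $J$ & $B=0$ & $B\ge T\theta$\\ \hline
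normal & $1$ & $4.00$ & $4.00$\\
logistic & $\pi^2/9$ & $3.65$ & $3.65$\\
Student $t_5$ & $5/4$ & $3.20$ & $3.20$\\
Laplace & $2$ & $2.00$ & $2.00$\\
density $\propto(1+|x|)^{-6}$ & $30/7$ & $0.93$ & $1.10$\\
asymmetric Laplace, $r=10$ & $10.1$ & $0.40$ & $0.66$\\ \hline
\end{tabular}
\end{center}

These are first-order limits for the delay in probability. The tuning constants were chosen to keep the proofs short, and we make no claim about finite samples. Conditions (E1) and (E2) are stronger than the invariance principle assumed by Steland (2008). For a fixed $\theta$, Theorem~\ref{fixed} applies but does not identify the optimal constant.

\section*{APPENDIX A: PROOFS FOR SECTION 3}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

Constants $C$ depend only on $f,\psi,p,\kappa$ and may change. A term is $O^*$ if its expected norm is at most $k^C/h$. Note that $\exp(Ck^3)/h\to0$. For bounded $s$, the functions $[F_s]$ and $[G_s]$ are bounded by $k^2$ and constant outside the ball of radius $2k^2$. They are therefore Lipschitz with constant $k^C$. Choose $\lambda<1$ such that the coefficients of $\psi$ and $1/\psi$ are $O(\lambda^j)$, and put $\Gamma_t=\sum_{j\ge0}\lambda^j|e_{t-j}|$. We use three preliminary facts.

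\medskip\noindent{\em The matrix $V$.} An orthonormal polynomial of degree less than $p$ on $n$ points has supremum and total variation $O(n^{-1/2})$. By partial summation its $j$th Fourier coefficient is $O(1/j)$. The indices in $\Omega$ satisfy $j\ge k^{7/8}/2\pi$. Hence, in the Hilbert--Schmidt norm,
\begin{equation}\label{V}
 \|V-V_0\|\le C\|\Pi V_0\|\le Ck^{-7/16},
\end{equation}
and each column of $V$ has supremum and total variation at most $k^Cn^{-1/2}$. The map $\F$ annihilates polynomials of degree less than $p$, in particular constants.

\medskip\noindent{\em Variances.} Let $\bar e_t=e_t+\sum_{j\ge0}\rho_je_{t-j}$ with $\sum|\rho_j|\le1/h$. For every deterministic vector $z$,
\begin{equation}\label{ES}
 \Var\sum z_tg'(\bar e_t)\le C\|z\|^2,\qquad
 \Var\sum z_t\{g(\bar e_t)-g(e_t)\}\le C\|z\|^2/h^2 .
\end{equation}
Indeed, resampling $e_r$ changes the term with index $t>r$ by at most $C|z_t\rho_{t-r}|$ in $L^2$. It changes the term $t=r$ by at most $C|z_r|$ in the first sum and $C|z_r|/h$ in the second. The Efron--Stein inequality and Young's convolution inequality give (\ref{ES}).

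\medskip\noindent{\em Normal approximation.} Let $e_t'$ be a fixed function of $e_t$ such that
\begin{equation}\label{cov}
 E|e_t'|^3\le k^C,\qquad\text{the covariance matrix of }(e_t,e_t')\text{ is }I+O(k^C/h).
\end{equation}
Then $(\F e,\F e')$ can be coupled with a standard normal vector so that the difference is $O^*$. To see this, note that it is a sum of independent centered vectors whose third absolute moments add up to at most $k^Cn^{-1/2}$. Smooth a $1$-Lipschitz test function with a Gaussian kernel of width $n^{-1/6}$ and apply Lindeberg's replacement argument. This bounds the Wasserstein distance from the Gaussian law with the same covariance by $k^Cn^{-1/6}\le k^C/h$. Correcting the covariance costs another $k^C/h$.

\begin{proof}[Proof of Lemma~\ref{gauss}]
For a scalar standard normal $\xi$ and $r<1$,
\[
 E\exp(r|\xi+z|^2)=(1-r)^{-1}\exp\{r|z|^2/(1-r)\}.
\]
Taking $r=-s^2/\omega^2$ and $r=(s^2-1)/(s^2+\omega^2)$ gives (i); note that $G_0=0$. In (ii) we have $E|S^1_\omega|^2=(s^2+\omega^2)/(1+\omega^2)$. So the summands of $G_s$ and $F_s$ have the means
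\[
 \log(1+s^2/\omega^2)\quad\text{and}\quad\log(1+1/\omega^2)-\log(1+s^2/\omega^2)+\frac{s^2-1}{1+\omega^2}.
\]
Each term is monotone in $\omega$, the mesh of $\Omega$ is $2\pi/k$, and $\int_0^\infty\log(1+s^2/\omega^2)\,d\omega=\pi s$. Passing from sums to integrals proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{couple}]
{\em Step 1: calibration.} Let $v=h^{-4}E(u_1+\dots+u_{h^4})^2$, which is bounded away from $0$ and $\infty$. Let $\beta_j=Ee_1g_j(e_1)$ and $\sigma_j^2=\Var\{g_j(e_1)-\beta_je_1\}>0$. Let $\bar\gamma_j$ be the value at $A=\wh A$ of the function $A\mapsto Eg_j'(A(L)u_0)$. Define $\mathcal E_T$ by requiring, for all $j\le k$,
\begin{gather*}
 \|\wh A\psi-1\|_1\le1/h,\qquad|\wh v-v|\le h^3T^{-1/2},\\
 |\wh\gamma_j-\bar\gamma_j|\le T^{-1/3},\qquad|\wh\beta_j-\beta_j|+|\wh\sigma_j^2-\sigma_j^2|\le1/h,
\end{gather*}
where $\|\cdot\|_1$ is the sum of the absolute coefficients.

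We check $P(\mathcal E_T)\to1$ by the usual argument for long autoregressions, cf.\ Berk (1974). The sample autocovariances of $\wh u$ up to lag $h$ have $L^1$ errors $O(T^{-1/2})$, and the covariance matrices of $u$ have their eigenvalues in a compact subset of $(0,\infty)$. Hence $\|\wh A-A_h\|_1=O_P(h^3T^{-1/2})$, where $A_h$ is the population filter. Comparing $A_h$ with the truncation of $1/\psi$ gives $\|A_h-1/\psi\|_1=O(\sqrt h\lambda^h)$. The same two bounds hold in probability for the root mean squares of $\wh e_t-A_h(L)u_t$ and of $A_h(L)u_t-e_t$. The averages of $g_j'(A_h(L)u_t)$ and of the required functions of $e_t$ have variances $O(1/T)$, uniformly in $j$, by (\ref{ES}) and independence. Finally, $\wh v-v=O_P(h^2T^{-1/2})$. As $k\le h\le\log T$, the claim follows.

On $\mathcal E_T$, the variable $e_t'=\wh g(e_t)$, $t>T_0$, satisfies (\ref{cov}) conditionally. For the $j\le k$ with $\wh\sigma_j\ge1/k$, the ratio $(\wh\gamma_j-\wh\beta_j)/\wh\sigma_j$ is within $k^C/h$ of
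\[
 \{Eg_j'(e_1)-\beta_j\}/\sigma_j=E\bigl[\{g_j(e_1)-\beta_je_1\}\{\phi(e_1)-e_1\}\bigr]/\sigma_j .
\]
By the Cauchy--Schwarz inequality and density, the supremum over $j$ of the absolute value of this expression is $s_f$. Thus $\wh s\to s_f$ uniformly on $\mathcal E_T$. In Steps 2 to 4 we condition on $\{e_t:t\le T_0\}$ and assume $\mathcal E_T$.

\medskip{\em Step 2: removing the past.} Let block $i$ be $(t_i,t_i+n']$. In this block, recompute $u$ after replacing $(e_t)_{t\le t_i}$ by a fresh independent copy. This changes $u$ by at most $C(\Gamma_{t_i}+\Gamma_i')$ in $\ell^1$, where $\Gamma_i'$ is formed from the copy. The projection $\Pi'$ on the polynomials over the block has entries $O(1/n)$, so the same bound holds for $x$. The scores therefore change by at most $k^C(\Gamma_{t_i}+\Gamma_i')/h$. The modified blocks are independent, and we work with them in Steps 3 and 4.

\medskip{\em Step 3: the weight.} Let $d^\circ=(I-\Pi')d$ and $\zeta^2=\|Qd^\circ\|^2+\nu v$. Since $Q$ has rank $\nu$, $\psi(L)$ is bounded on $\ell^2$ and $Ee_1^4<\infty$, we have $\Var\|Qu\|^2\le C\nu$. Thus
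\[
 E\bigl|\|Q(d^\circ+u)\|^2-\zeta^2\bigr|\le C(\|Qd^\circ\|+\sqrt\nu)\le C\zeta .
\]
Together with $E\|\Pi'u\|^2\le C$ this gives $E|\|Q\wh y\|-\zeta|\le C$. Also $\sqrt\nu|\sqrt{\wh v}-\sqrt v|\le Ch\sqrt{n'/T}\le C$. Hence
\[
 w=w^*+O^*,\qquad w^*=\chi\bigl((\zeta-\sqrt{\nu v})/h\bigr).
\]
If $w^*=0$, then $a$ and $c$ are $O^*$, as required. If $w^*>0$, then
\[
 \|Qd^\circ\|^2\le4h\sqrt{\nu v}+4h^2\le C\sqrt n/h .
\]
Consider a polynomial piece of $d^\circ$ which meets the core or the $h$ points before it. It occupies $M\ge h^5/2$ points of the block. By equivalence of norms on polynomials, its values and increments are bounded by $CM^{-1/2}$ and $CM^{-3/2}$ times its Euclidean norm. Discarding two incomplete groups and averaging over the others therefore loses a fraction $O(h^4/M)=o(1)$ of its squared norm. Summing over the pieces, we obtain for $\mu=\wh A(L)d^\circ$ on the core
\begin{equation}\label{energy}
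 \|\mu\|^2\le C\sqrt n/h\qquad\text{if }w^*>0 .
\end{equation}

\medskip{\em Step 4: linearization.} On the core $x=\bar e+\mu-\pi$, where $\bar e=\wh A(L)u$, and $\pi=\wh A(L)\Pi'u$ is a polynomial of degree less than $p$ with $E\|\pi\|^2\le C$. So for every trend
\begin{equation}\label{lin}
 \F x=\F e+\F\mu+O^* .
\end{equation}
Now assume (\ref{energy}). By Taylor's formula,
\[
 \F g(x)=\F g(\bar e)+\F\{g'(\bar e)(\mu-\pi)\}+O^*,
\]
since the remainder is at most $k^Cn^{-1/2}(\|\mu\|^2+\|\pi\|^2)$. The second bound in (\ref{ES}) gives $\F g(\bar e)=\F g(e)+O^*$, because $\F$ annihilates the constant mean. By the first bound, $\F\{(g'(\bar e)-\bar\gamma)z\}$ has $L^2$ norm at most $k^Cn^{-1/2}\|z\|$ for deterministic $z$. Apply this to $\mu$ and to an orthonormal basis of the polynomials, using the Cauchy--Schwarz inequality for the coefficients of $\pi$. This gives $\F\{g'(\bar e)(\mu-\pi)\}=\bar\gamma\F\mu+O^*$. Since $|\wh\gamma-\bar\gamma|\|\mu\|\le CT^{-1/12}$, we conclude that
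\begin{equation}\label{nonlin}
 \F\wh g(x)=\F\wh g(e)+\wh s\,\F\mu+O^* .
\end{equation}
The normal approximation, applied independently in each block, now gives
\[
 (S,U)=(S^\circ+z,U^\circ)+O^*,\qquad\F x=\tilde S^\circ+\tilde z+O^*,
\]
with $\tilde z=\F\mu$ and $z=\sqrt{1+\wh s^2}\,\F\mu$. In a block without a break $\mu=0$. This defines starred scores satisfying (i).

\medskip{\em Step 5: all windows.} We have shown that the error in each score of block $i$ is at most
\[
 \min(2k^2,\xi_i)+\min(2k^2,k^C\Gamma_{t_i}/h),
\]
where the $\xi_i\ge0$ are conditionally independent and $O^*$. Put $K=\exp(12k^3)$. For the first term,
\[
 E\exp\{6k\min(2k^2,\xi_i)\}\le1+6kK\,E\xi_i\le2 .
\]
We treat the second term unconditionally. Let $\Xi_i$ be the exponential of $6k$ times this term. Then $\Xi_i\le\min(K,1+\eta\Gamma_{t_i})$ with $\eta=k^CK/h$. We have $K\eta\to0$, $K\lambda^{n'}\to0$ and $E(\Gamma_{t_{i+1}}\mid e_t,t\le t_i)\le\lambda^{n'}\Gamma_{t_i}+C$. Therefore
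\[
 E\{\Xi_i(1+2\eta\Gamma_{t_{i+1}})\mid e_t,t\le t_i\}\le1+\eta\Gamma_{t_i}+2\eta K(\lambda^{n'}\Gamma_{t_i}+C)\le2(1+2\eta\Gamma_{t_i}).
\]
By iteration, the product of $\ell$ consecutive $\Xi_i$ has mean at most $2^{\ell+1}$.

By Markov's inequality, either term summed over $\lfloor H\rfloor$ consecutive blocks exceeds $H/(2k)$ with probability at most $2^{H+1}\exp(-3H)$. There are at most $\exp(H)$ such stretches, and every window lies in one of them. So (ii) fails on $\mathcal E_T$ at a given scale with probability at most $C\exp(-H)$. The values of $H$ are at least $h$ and at least $1/(3k)$ apart. The sum over the scales is thus $O(k\exp(-h))\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{level}]
We may restrict attention to $\mathcal E_T$ and the event in Lemma~\ref{couple}(ii). Let $r^*_{i,\ell}$ be the number of $\ell\le j\le i$ with $\lfloor a^*_{j,\ell}\rfloor=\lfloor a^*_{i,\ell}\rfloor$. Each such $j$ is counted in $r_{i,\ell}$. Hence a signal of $R_T''$ implies, for some window,
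\begin{equation}\label{sig}
 c^*_{i,\ell}\ge\log r^*_{i,\ell}+2H/k .
\end{equation}
Fix the scale, and condition on $\{e_t:t\le T_0\}$ and on all $S_j^\circ$. This fixes the $r^*_{i,\ell}$. Since $\exp[F]\le\exp F+\exp(-k^2)$, Lemma~\ref{gauss}(i) and Jensen's inequality for the powers $w_i^*\le1$ give
\begin{equation}\label{mgf}
 E\exp c^*_{i,\ell}\le\{1+\exp(-k^2)\}^\ell\le\exp(H/k).
\end{equation}
So (\ref{sig}) has conditional probability at most $\exp(-H/k)/r^*_{i,\ell}$. For fixed $\ell$, the integer $\lfloor a^*_{i,\ell}\rfloor$ takes at most $2k^2H+2$ values. Along the indices $i$ with a given value, $r^*_{i,\ell}$ runs through $1,2,3,\dots$. Hence
\[
 \sum_i1/r^*_{i,\ell}\le(2k^2H+2)(1+H).
\]
The total probability for the scale is at most $Ck^2H^3\exp(-H/k)$, and the sum over the scales tends to zero.

By Lemma~\ref{gauss}(i) with $s=0$, we also have $E\exp b^*_{i,\ell}\le\exp(H/k)$ for all shifts. A signal of $R_T'$ requires $b^*_{i,\ell}\ge H+2H/k$ for one of at most $H\exp(H)$ windows of a scale. This has probability at most $H\exp(-H/k)$, and we sum over the scales as before.
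\end{proof}

\section*{APPENDIX B: PROOFS FOR SECTION 4}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}

Under (\ref{alt}) put $X_t=Z_t=0$ for $t\le q$ and
\[
 Z_t=\epsilon_t-\epsilon_q,\qquad X_t=(1-\theta)X_{t-1}+e_t,\qquad t>q.
\]
Let $\delta_t=-\theta X_{t-1}$. Then $E\delta_t^4\le C\theta^2$ and $|Z_t-\psi(L)X_t|\le C\Gamma_q$, so that
\begin{equation}\label{rep}
 y_t-d_t=u_t-\theta Z_{t-1}=\psi(L)(e_t+\delta_t)+O(\theta\Gamma_q).
\end{equation}
In the first of two auxiliary lemmas, $k$ is either as in Section~2 or a large constant.

\begin{lemBone}
Let $N\ge h^6$, $|N\theta-1|\le2/k$, and let $e'$ satisfy (\ref{cov}). On $n=kN$ consecutive points after $q$ define
\[
 S=\frac{\F(e+se')}{\sqrt{1+s^2}}+\sqrt{1+s^2}\,\F\delta,\qquad U=\frac{\F(e'-se)}{\sqrt{1+s^2}} .
\]
There are $\eta_k\to0$ such that, uniformly for bounded $s\ge0$,
\[
 E\bigl|[F_s](S)-k(s-1)^2/4\bigr|+E\bigl|[G_s](S,U)-ks/2\bigr|\le k\eta_k+k^C/h .
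\]
\end{lemBone}

\begin{proof}
Number the points $1,\dots,n$. The recursion for $X$ gives
\[
 (\F_0\delta)_\omega=-\frac{(\F_0e)_\omega-n^{-1/2}(X_n-X_0)}{1+\{\exp(\ii\omega/N)-1\}/\theta}.
\]
The denominator is $1+\ii\omega\{1+O(1/k)\}$. Moreover, $E(X_n-X_0)^2/n\le C/k$, $\sum_\omega(1+\omega^2)^{-1}\le Ck$, $\#\Omega\le k^{9/8}$ and $E\|\delta\|^2\le Ck$. With (\ref{V}) it follows that the vector with entries $(\F\delta)_\omega+(\F e)_\omega/(1+\ii\omega)$ has $L^2$ norm $O(k^{1/16})$. By the normal approximation,
\[
 (S,U)=(S^1,U^\circ)+\varrho+O^*,\qquad E\|\varrho\|^2\le Ck^{1/8},
\]
with $(S^1,U^\circ)$ as in Lemma~\ref{gauss}(ii). The term $O^*$ contributes $k^C/h$ by the Lipschitz property.

The quadratic parts of $F_s$ and $G_s$ have operator norm $O(k^{1/4})$, and $(S^1,U^\circ)$ has $L^2$ norm $O(k^{9/16})$. So $\varrho$ changes $F_s$ and $G_s$ by $O(k^{1/4+9/16+1/16})=o(k)$ in $L^1$. At $(S^1,U^\circ)$ they are sums of independent terms with total variance $O(k^{9/8+1/2})=o(k^2)$, and their means are given by Lemma~\ref{gauss}(ii). Finally, for $|r|\le k^2/2$,
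\[
 |[F](z)-r|\le|F(z)-r|+2k^2\,1\{\|z\|>k^2/2\},
\]
and the last term has mean $o(1)$ by Chebyshev's inequality.
\end{proof}

\begin{lemBtwo}
Let $z_t$ depend only on $e_{t-1},e_{t-2},\dots$, with $Ez_t^4\le C\theta^2$. For sums over $M\ge1/\theta$ indices, as $\theta\to0$,
\[
 E\Bigl|\sum\Bigl\{\log\frac{f(e_t)}{f(e_t+z_t)}-z_t\phi(e_t)-\frac J2z_t^2\Bigr\}\Bigr|=o(\theta M).
\]
\end{lemBtwo}

\begin{proof}
For constant $z$ the logarithm equals $\int_0^z\phi(e_1+v)\,dv$, and
\[
 E\phi(e_1+v)=\int\phi(x)\{f(x-v)-f(x)\}\,dx=\int_0^vE\phi(e_1+r)\phi(e_1)\,dr .
\]
Continuity of translation in $L^2$ on compact sets and the bound on $\phi$ give $E\{\phi(e_1+r)-\phi(e_1)\}^2\to0$ as $r\to0$. Hence the summand has mean $o(z^2)$ and variance $o(z^2)$ as $z\to0$, and both are bounded by $C(z^2+z^4)$. The conditional means therefore contribute $o(\theta M)$, and the remaining martingale contributes $o(\sqrt{\theta M})$.
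\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Take any sequence $(m,q)\in\mathcal A_T(B)$. By Theorem~\ref{level}, $P_{m,q}(R_T\le q)\to0$. Expectations below are restricted to $\mathcal E_T$. Let $N$ be the largest scale not exceeding $1/\theta$. Then $|N\theta-1|\le2/k$, $H=\log(T\theta)+O(1)$, and $\theta D_T$ is of exact order $H$. Put
\[
 \ell=\lceil(1+\varepsilon/2)\theta D_T/k\rceil\le H,
\]
and let $(i,\ell)$ be the first window of this length contained in $(q,T]$. It ends by time $q+(\ell+1)n'\le q+(1+\varepsilon)D_T$. It suffices to show that it gives a signal.

Consider one of its blocks. There $d^\circ=0$ and $E\|\theta Z\|^2\le Ck$, so Steps 2 and 3 in the proof of Lemma~\ref{couple} give $w=1+O^*$. By (\ref{rep}), $x=\bar e+\delta-\pi+O^*$ in the Euclidean norm, with a polynomial $\pi$ satisfying $E\|\pi\|^2\le Ck$. We modify $\bar e$ as in Step 2 and repeat Step 4 with $\delta$ in place of $\mu$. As $E\|\delta\|^2\le Ck$, only the term $\F\{g'(\bar e)\delta\}$ needs a new argument. Replacing $\bar e$ by $e$ in it costs at most $k^Cn^{-1/2}\|\bar e-e\|\|\delta\|=O^*$. The variables $\{g'(e_t)-Eg'(e_t)\}\delta_t$ are martingale differences, so their transform is $O^*$. Also $|Eg'(e_t)-\wh\gamma|\le C/h$. Thus (\ref{lin}) and (\ref{nonlin}) hold with $\delta$ for $\mu$.

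Apply Lemma~B.1 conditionally on $\{e_t:t\le T_0\}$, with $s=\wh s$ and with $s=0$, and sum over the blocks. Writing $s=s_f$, we get
\[
 a_{i,\ell}=\frac{k\ell(s-1)^2}4+o_P(H),\qquad b_{i,\ell}=\frac{k\ell}4+o_P(H),\qquad c_{i,\ell}=\frac{k\ell s}2+o_P(H).
\]
If $J=1$, then $k\ell/4=(1+\varepsilon/2+o(1))H$, and $R_T'$ signals.

Let $J>1$. We claim that for every $\eta>0$, with probability tending to one,
\begin{equation}\label{rank}
 \log r_{i,\ell}\le\max\bigl\{0,\ H-k\ell(s-1)^2/4,\ 1\{s>1\}\log\bar B\bigr\}+3\eta H .
\end{equation}
For $s=1$ this follows from $r_{i,\ell}\le\exp(H)$. Let $s\ne1$. At most $\ell+1$ of the windows counted in $r_{i,\ell}$ end after $q$. The others have the same scores as under $P_m$. By Lemma~\ref{couple}, with probability tending to one they all satisfy
\[
 a^*_{j,\ell}\ge k\ell(s-1)^2/4-\eta H .
\]
If $\wh s\le1$, or if the window contains no break, then $E\exp a^*_{j,\ell}\le\exp(H/k)$ by Lemma~\ref{gauss}(i), as in (\ref{mgf}). The expected number of such windows satisfying the last display is at most
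\[
 \exp\{H+H/k-k\ell(s-1)^2/4+\eta H\}.
\]
If $s<1$, then $\wh s<1$ on $\mathcal E_T$ and no other windows exist. If $s>1$, at most $\ell\bar B$ windows contain a break. Markov's inequality proves (\ref{rank}).

By the choice of $\ell$, the number $k\ell s/2$ exceeds each term of the maximum in (\ref{rank}) by a fixed positive multiple of $H$. For the first term use $s>0$. For the second use $s/2+(s-1)^2/4=J/4$. For the third use $s/2=J^*/4$ when $s>1$. Taking $\eta$ small shows that $R_T''$ signals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Write $H=\log(T\theta)\ge h$, $s=s_f$ and $R=\tilde R_T$. Under every alternative in $\mathcal A_T(B)$ the event $R\le q$ has probability at most $\alpha+o(1)$. It therefore suffices to find mixtures of alternatives under which $q<R\le q+(1-\varepsilon)D_T$ has arbitrarily small probability. In forming likelihood ratios we add $(u_t)_{t\le q}$ and the trend up to $q$ to the data. They will have the same law under both hypotheses.

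\medskip{\em Step 1: the likelihood ratio without a trend.} Suppose $d_t=0$ for $t>q$. Let $x_t$, $t>q$, now denote the result of applying $\psi(L)^{-1}$ to the sequence which equals $u_t$ up to $q$ and $y_t$ afterwards. Without a change $x_t=e_t$. With a change, (\ref{rep}) gives $x_t=e_t+\delta_t'$, where $\delta_t'=-\theta\psi(L)^{-1}Z_{t-1}=\delta_t+O(\theta\Gamma_q)$ is determined by the earlier data. Let $\theta M\to\infty$. By Lemma~B.2, the log-likelihood ratio on $(q,q+M]$ under the change is
\[
 \Lambda=\sum\log\frac{f(e_t)}{f(e_t+\delta_t')}=\sum\delta_t\phi(e_t)+\frac J2\sum\delta_t^2+o_P(\theta M).
\]
The first sum on the right is $O_P(\sqrt{\theta M})$. Squaring and summing the recursion for $X$ gives $(2\theta-\theta^2)\sum X_{t-1}^2=M+O_P(\sqrt{M/\theta}+1/\theta)$. Thus, uniformly in $q$,
\begin{equation}\label{LR}
 \Lambda=\theta M\{J/4+o_P(1)\}.
\end{equation}

\medskip{\em Step 2: the first term of (\ref{D}) is the maximum.} Take $m=0$ and $M=\lfloor(1-\varepsilon)D_T\rfloor$. By (\ref{LR}) and a change of measure,
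\[
 P_{0,q}(q<R\le q+M)\le o(1)+(T\theta)^{1-\varepsilon/2}P_0(q<R\le q+M).
\]
The probabilities on the right add up over $q$ to at most $M$. So the average of the left side over $T_0\le q\le T-2D_T$ is at most $o(1)+CH(T\theta)^{-\varepsilon/2}\to0$.

\medskip{\em Step 3: a least favourable trend.} If $J\le2$, the second term of (\ref{D}) is at most $1+o(1)$ times the first, and Step 2 still applies. It remains to treat the case
\[
 s>1,\qquad\theta D_T=2\log\bar B/s,\qquad\log\bar B\ge2sH/J .
\]
Let $k$ be a large constant, $N=\lfloor1/\theta\rfloor$ and $n=kN$. For a distribution $\mathcal P$ on $\mathbb C^\Omega$ put
\[
 \Psi(S)=\log\int\exp\{2\operatorname{Re}\langle z,S\rangle-\|z\|^2\}\,\mathcal P(dz).
\]
If the $z_\omega$ are independent complex normal with $E|z_\omega|^2=(s^2-1)/(1+\omega^2)$, a Gaussian integral gives $\Psi=F_s$, and $E\|z\|^2\le Ck$. This is where $s>1$ is needed. By discretization choose a symmetric $\mathcal P$ with finite support such that $\int\|z\|^2d\mathcal P\le k^2$ and $\Psi\ge F_s-1$ on $\|S\|\le2k^2$. Jensen's inequality gives $\Psi\ge-k^2$. Consequently
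\begin{equation}\label{Psi}
 \Psi\ge[F_s]-1\quad\text{everywhere.}
\end{equation}

Put $\ell=\lceil(1-\varepsilon)D_T/n\rceil$, $M=\ell n$ and $W=\lfloor\bar B/H^3\rfloor$. Starting at $T_0$, lay out $W$ consecutive intervals, each consisting of $\ell$ blocks of length $n$. Their total length is $O(T/H^2)$. Divide each block into $kh$ cells of length $\lfloor N/h\rfloor$ or $\lceil N/h\rceil$. For each block draw $z$ independently from $\mathcal P$ and, numbering its points from $1$ to $n$, set
\[
 \mu_t=\frac2{\sqrt{nJ}}\operatorname{Re}\sum_\omega z_\omega\exp(\ii\omega\bar t/N),\qquad d_t=\psi(1)\mu_t,
\]
where $\bar t$ is the first point of the cell of $t$. Elsewhere let $d_t=0$, and let $m_0=0$. This trend is continuous and piecewise linear. Its breaks are at least $h^5$ apart, and their number is at most $W\ell kh+1=O(\bar B/H)$. So it belongs to $\M_T(B)$.

Let $\bar P_0$ be the resulting mixture of null laws. One of the $W$ intervals, say $(q,q+M]$, satisfies
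\begin{equation}\label{pigeon}
 \bar P_0(q<R\le q+M)\le1/W .
\end{equation}
Let $\bar P_1$ be the law with the same random trend up to $q$, with $d_t=0$ afterwards, and with a change at $q$. It is a mixture over $\mathcal A_T(B)$.

\medskip{\em Step 4: the likelihood ratio of the mixtures.} Under $\bar P_0$, given the trend, the $x_t$ are independent with density $f$ shifted by $\psi(L)^{-1}(d_t1\{t>q\})$. This shift equals $\mu_t+O(N^{-1/2}\lambda^{t-\bar t})$; constants may now depend on $k$. By the bound on $\phi$, replacing the shift by $\mu_t$ changes the log-likelihood by at most
\[
 CN^{-1/2}\sum\lambda^{t-\bar t}(1+|x_t|),
\]
uniformly in the trend. Under $\bar P_1$ this has mean $O(hH/\sqrt N)=o(H)$. Hence, for the data up to $q+M$ and under $\bar P_1$,
\[
 \log\frac{d\bar P_1}{d\bar P_0}=\Lambda-\sum_{j=1}^\ell\Psi_j+o_P(H),\qquad
 \Psi_j=\log\int\prod_{t\in\text{block }j}\frac{f(x_t-\mu_t)}{f(x_t)}\,\mathcal P(dz).
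\]
Apply Lemma~B.2 with $\delta_t'$ and with $\delta_t'-\mu_t$. For each of the finitely many $z$, the logarithm of the product is
\[
 \sum\mu_t\{\phi(e_t)+J\delta_t\}-\frac J2\sum\mu_t^2+o(1)=2\operatorname{Re}\langle z,S_j\rangle-\|z\|^2+o(1),
\]
where $S_j=\F_0\{\phi(e)+J\delta\}/\sqrt J$ on block $j$. The errors are in $L^1$ and uniform in $j$; replacing $\bar t$ by $t$ costs $O(1/h)$. Thus $\Psi_j=\Psi(S_j)+o(1)$ in $L^1$.

The vector $S_j$ is the one in Lemma~B.1, with $p=1$ and $e'=\{\phi(e)-e\}/s$. By that lemma, (\ref{Psi}) and Markov's inequality,
\[
 \sum_j\Psi_j\ge k\ell\{(s-1)^2/4-\varepsilon s/8\}
\]
outside an event of probability at most $8(\eta_k+1/k)/\varepsilon+o(1)$. Combine this with (\ref{LR}) and $k\ell=(1-\varepsilon+o(1))\,2\log\bar B/s$. Outside an event satisfying the same bound,
\[
 \log\frac{d\bar P_1}{d\bar P_0}\le\frac{k\ell s}2\Bigl(1+\frac\varepsilon4\Bigr)+o(H)\le\Bigl(1-\frac\varepsilon2\Bigr)\log\bar B .
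\]
Now (\ref{pigeon}) yields
\[
 \bar P_1(q<R\le q+M)\le8(\eta_k+1/k)/\varepsilon+\bar B^{1-\varepsilon/2}/W+o(1).
\]
The middle term is $O(H^3\bar B^{-\varepsilon/2})\to0$. Letting $k\to\infty$ after $T\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
Use the smallest scale $N=h^6$. In a block contained in $(q+1,T]$, the vector $\F x$ is the transform of the increments of $\wh A(L)Z_t$. Partial summation and the bound on the columns of $V$ give $\F x=O^*$ on $\mathcal E_T$. Hence $b=[F_0](0)+O^*$, and
\[
 [F_0](0)=\sum_\omega\log(1+\omega^{-2})=k/2+o(k).
\]
The first window of $\ell=\lceil5H/(2k)\rceil$ such blocks has $b_{i,\ell}=5H/4+o_P(H)$, so it gives a signal. It ends by time $q+1+(\ell+1)n'\le q+3h^6\log T$. Signals up to time $q$ are excluded by Theorem~\ref{level}.
\end{proof}

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
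Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proc. Amer. Math. Soc.} 6.

Berk, K.N. (1974). Consistent autoregressive spectral estimates. {\em Ann. Statist.} 2.

Chen, Z., Tian, Z. and Wei, Y. (2010). Monitoring change in persistence in linear time series. {\em Statist. Probab. Lett.} 80.

Dou, B., Gavioli-Akilagun, S., Tiwari, S. and Yao, Q. (2026). Pairs trading: a change point perspective. arXiv:2612.35567.

D\"umbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. {\em Ann. Statist.} 29.

Elliott, G., Rothenberg, T.J. and Stock, J.H. (1996). Efficient tests for an autoregressive unit root. {\em Econometrica} 64.

Horv\'ath, L. and Trapani, L. (2023). Real-time monitoring with RCA models. arXiv:2312.11710.

Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. {\em Econometrica} 76.

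Lai, T.L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. {\em IEEE Trans. Inform. Theory} 44.

Lorden, G. (1971). Procedures for reacting to a change in distribution. {\em Ann. Math. Statist.} 42.

M\"uller, U.K. and Watson, M.W. (2008). Testing models of low-frequency variability. {\em Econometrica} 76.

Otto, S. (2020). Unit root testing with slowly varying trends. arXiv:2003.04066.

Pergamenchtchikov, S. and Tartakovsky, A.G. (2018). Asymptotically optimal pointwise and minimax quickest change-point detection for dependent data. {\em Stat. Inference Stoch. Process.} 21.

Perron, P. (1989). The great crash, the oil price shock, and the unit root hypothesis. {\em Econometrica} 57.

Phillips, P.C.B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. {\em J. Econometrics} 136.

Steland, A. (2007). Monitoring procedures to detect unit roots and stationarity. {\em Econometric Theory} 23.

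Steland, A. (2008). Sequentially updated residuals and detection of stationary errors in polynomial regression models. {\em Sequential Analysis} 27; arXiv:1001.1845.

Zhou, B., van den Akker, R. and Werker, B.J.M. (2019). Semiparametrically point-optimal hybrid rank tests for unit roots. {\em Ann. Statist.} 47.

Zivot, E. and Andrews, D.W.K. (1992). Further evidence on the great crash, the oil-price shock, and the unit-root hypothesis. {\em J. Bus. Econom. Statist.} 10.
\par}

\end{document}
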